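# Isotropic Outliers Convexify the Landscape of Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how random outliers change the non-convex least absolute deviations landscape of robust subspace recovery. We take a dataset spanning $o(D)$ dimensions of $\mathbb R^D$, which can always be arranged by zero-padding, and add $N$ isotropic Gaussian outliers. Under a rank condition, every local minimizer of the new energy then yields a solution of a convex program, the trace-penalized REAPER relaxation of the original data, up to an asymptotic factor $1+\sqrt{D/N}$. This holds as soon as $N$ exceeds $D$ by a fixed proportion. The factor is attained, and no finite factor is possible when $N$ is a fixed proportion below $D$. For noiseless data with arbitrary outliers, a stability condition at the underlying subspace makes it the only local minimizer on the whole Grassmannian. Spurious minimizers can therefore be removed by adding outliers. We also obtain exact thresholds in the Haystack Model. For example, among $0.99D$ outliers a line needs order $D^{3/2}$ unit-length inliers to be the only local minimizer, while among $1.01D$ outliers it needs three.

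## 1. Introduction

Robust subspace recovery (RSR) is the task of finding a low-dimensional subspace that fits one part of a dataset, the inliers, when the other points may lie anywhere. Two approaches start from the same energy, the sum of the distances from the data to the subspace. One relaxes it to a convex program, REAPER (Lerman et al., 2015). The other minimizes it directly.

Maunu, Zhang and Lerman (2019) justified the direct approach. They showed that the underlying subspace is the only local minimizer in a large neighborhood of itself, provided the inliers dominate the outliers. In general such a statement has to be local. A single outlier orthogonal to a line of inliers spans a second local minimizer, no matter how many inliers there are.

In that theory outliers appear only as a cost. We ask whether they can also help. *Can a landscape be repaired by adding outliers to the data, and what does the repaired landscape minimize?* We find that isotropic outliers turn the direct approach into the convex one, and that this begins when their number passes the ambient dimension.

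### 1.1 Essential Background

Let $G(D,d)$ be the Grassmannian of $d$-subspaces of $\mathbb R^D$. Write $P_L$ for the projection onto $L$ and $Q_L=I-P_L$. The least absolute deviations energy of a finite dataset $\mathcal X$ of nonzero vectors is
$$F(L;\mathcal X)=\sum_{x\in\mathcal X}\|Q_Lx\|,\qquad L\in G(D,d).$$
REAPER replaces $P_L$ by a matrix $0\preceq\Pi\preceq I$ of trace $d$. We use its Lagrangian form,
$$R_\kappa(\Pi)=\sum_{x\in\mathcal X}\|x-\Pi x\|+\kappa\operatorname{tr}\Pi,\qquad R_\kappa^*=\min_{0\preceq\Pi\preceq I}R_\kappa(\Pi).\tag{1}$$

Suppose that $\mathcal X$ lies in a subspace $E$. We define the *shadow* of $L\in G(D,d)$ by
$$\Pi_L=P_E-(P_EQ_LP_E)^{1/2}.$$
The shadow is feasible for (1), has rank at most $d$, and satisfies $\|x-\Pi_Lx\|=\|Q_Lx\|$ for $x\in E$. It equals $P_L$ when $L\subset E$.

We add to $\mathcal X$ a set $\mathcal Y=\{y_1,\dots,y_N\}$ of i.i.d. $\mathcal N(0,\sigma^2I/D)$ points. These are the outliers of the Haystack Model of Lerman et al. (2015), and we call them *hay*. From now on,
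$$F(L)=F(L;\mathcal X\cup\mathcal Y),\qquad \alpha=N/D,\qquad \kappa=\sigma\sqrt\alpha .$$

The following heuristic suggests why (1) should appear. Consider a line at angle $\theta$ to $E$. The direction of its component outside $E$ does not affect the distances to $\mathcal X$, so it is free to align with the hay. For large $\alpha$ this lowers the energy by about $\kappa\sin\theta=\kappa-\kappa\operatorname{tr}\Pi_L$. The hay thus supplies the trace penalty.

### 1.2 Contribution of This Work

- Theorem 1 shows that the shadow of every local minimizer of $F$ solves (1) up to a factor $1+\sqrt{D/N}$. It assumes no inlier-outlier structure, and its rank condition holds for every dataset when $d\ge\dim E$.
- Theorem 4 and Corollary 5 treat noiseless data with arbitrary outliers. They use the stability statistic of Maunu et al. (2019) at radius zero to exclude spurious local minimizers everywhere, once hay is added.
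- Theorem 6 transfers these guarantees to iteratively reweighted least squares from any initialization.
- Section 5 shows that the factor $1+\sqrt{D/N}$, the transition at $N=D$ and the rank condition are all sharp. It also gives the exact number of inliers at which the Haystack landscape loses its spurious local minimizers.

### 1.3 Paper Organization

Section 2 reviews earlier work and the reweighting scheme used in our proofs. Section 3 contains the landscape theorems, and Section 4 their algorithmic consequences. Section 5 treats lower bounds and the Haystack Model, and Section 6 concludes. The probabilistic arguments are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. Scalar functions act on symmetric matrices through their eigenvalues. A *top subspace* of a symmetric matrix is the span of orthonormal eigenvectors for its $d$ largest eigenvalues. The matrix $Y$ has columns $y_i$, and $Y_J$ keeps those with $i\in J$. For an underlying subspace $L_*$ we write $P_*=P_{L_*}$ and $Q_*=Q_{L_*}$. An event holds w.h.p. if its probability tends to one as $D\to\infty$.

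## 2. Background and Review of Previous Work

### 2.1 Review of Previous Work

Lerman and Zhang (2014) studied the global minimizer of the energy under spherically symmetric outliers. Maunu et al. (2019) described its landscape near $L_*$. For hyperplanes, Zhu et al. (2018) confined all other critical points to a region far from $L_*$. Neumayer et al. (2019) gave a criterion for a line through a data point to be a local minimizer, and we use its extension to $d$-subspaces in Appendix B. Wang, Díaz and Jiang (2026) showed that a nonsmooth empirical energy can have spurious minimizers even when its population version has none.

Among algorithmic results, Lerman et al. (2025) proved global convergence of reweighted least squares with dynamic smoothing under deterministic conditions. Lerman and Zhang (2026) established recovery by Tyler's M-estimator down to the inlier-outlier ratio $d/(D-d)$. These results describe particular iterations, whereas we study all local minimizers of the unsmoothed energy.

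Three earlier ideas are close to ours. Zhang and Lerman (2014) proposed adding artificial Gaussian outliers, because their convex estimator degenerates when there are too few. Beinert and Steidl (2021) added a trace penalty to REAPER. The principle that a low-rank parametrization solves a convex program when its rank constraint is inactive comes from Burer and Monteiro (2003) and Journée et al. (2010). In our setting the energy is left unchanged, and the penalty is produced by random data.

We also rely on the theory of spiked random matrices (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). We approach it through spectral measures, as Noiry (2019) does. Belius and Fröber (2023) treat a random quadratic form with a nonlinear spike, and Shmalo (2026) treats perturbations of sublinear rank. Our spikes depend on the noise and can be arbitrarily large, so we prove the estimate that we need in Appendix A.

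### 2.2 Review of Reweighting over $G(D,d)$

For $\epsilon>0$ define
$$w_x=w_x(L)=\frac1{\max(\|Q_Lx\|,\epsilon)},\qquad T_\epsilon(L)=\sum_{x\in\mathcal X\cup\mathcal Y}w_x\,xx^T.$$
The Fast Median Subspace algorithm (FMS) of Lerman and Maunu (2018) takes $L_{k+1}$ to be a top subspace of $T_\epsilon(L_k)$.

Let $h_\epsilon(u)=\sqrt u$ for $u\ge\epsilon^2$, and $h_\epsilon(u)=\epsilon/2+u/(2\epsilon)$ otherwise. The smoothed energy $F_\epsilon(L)=\sum_{x\in\mathcal X\cup\mathcal Y}h_\epsilon(\|Q_Lx\|^2)$ tends uniformly to $F$ as $\epsilon\to0$. Concavity of $h_\epsilon$ gives the usual majorization
$$F_\epsilon(L')\le F_\epsilon(L)-\tfrac12\operatorname{tr}\big[T_\epsilon(L)(P_{L'}-P_L)\big].\tag{2}$$

We call $L'$ a *successor* of $L$ if it is a top subspace of $T_\epsilon(L)+\Delta$ for some symmetric $\Delta$ with $\|\Delta\|\le\sigma/D$. We call $L$ *$\epsilon$-fixed* if it is a successor of itself. We always take $\epsilon\le\sigma/2$.

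## 3. The Landscape in the Presence of Hay

All parameters may depend on $D$, except for a fixed margin $\tau\in(0,1)$. The subspace $E$ is deterministic. As $D\to\infty$ we assume
$$\liminf\alpha>0,\qquad \dim E=o(D),\qquad d\sqrt\alpha\,\log(e+\alpha)=o(D).\tag{3}$$
When $N$ is proportional to $D$, this allows any $d=o(D)$. When $d$ is bounded, it allows $N=o(D^3/\log^2D)$. Our statements are invariant under a common rescaling of all points, so in the proofs we take $\sigma=1$.

### 3.1 Landscape Statistics

For a general dataset we use one statistic,
$$\mathcal B=\max_{\|\xi_x\|\le1}\ \sigma_{d+1}\Big(\sum_{x\in\mathcal X}\xi_xx^T\Big).$$
It measures how strongly the data can pull in more than $d$ directions at once, and it vanishes if $\dim E\le d$. For any $d$-subspace $L_*$, the min-max principle gives
$$\mathcal B\le\mathcal B_*:=\max_{v\perp L_*,\ \|v\|=1}\ \sum_{x\in\mathcal X}|v^Tx|.$$

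Another bound comes from weak duality. Suppose that $\|\xi_x\|\le1$ and $\Lambda=\sum\xi_xx^T\succeq0$. Then $R_\kappa(\Pi)\ge\operatorname{tr}[(I-\Pi)\Lambda]+\kappa\operatorname{tr}\Pi$ for every feasible $\Pi$, and so
$$R_\kappa^*\ge\operatorname{tr}\min(\Lambda,\kappa).\tag{4}$$
Applying one orthogonal matrix to all the $\xi_x$ makes any such sum positive semidefinite. Hence $(d+1)\min(\mathcal B,\kappa)\le R^*_\kappa$.

A noiseless inlier-outlier dataset has inliers $\mathcal X_{\rm in}$ in a $d$-subspace $L_*\subset E$ and outliers $\mathcal X_{\rm out}$ outside $L_*$. Its permeance and its alignment at $L_*$, as defined by Maunu et al. (2019), are
$$\mathcal P=\lambda_d\Big(\sum_{\mathcal X_{\rm in}}\frac{xx^T}{\|x\|}\Big),\qquad \mathcal A=\Big\|\sum_{\mathcal X_{\rm out}}\frac{Q_*x\,x^TP_*}{\|Q_*x\|}\Big\|.$$
Their stability statistic at radius zero is $\mathcal S_0=\mathcal P-\mathcal A$. For $A\succeq0$ with range in $L_*$,
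$$\sum_{\mathcal X_{\rm in}}\|Ax\|\ge\sum_{\mathcal X_{\rm in}}\frac{x^TAx}{\|x\|}\ge\mathcal P\operatorname{tr}A.\tag{5}$$

### 3.2 Local Minimizers Solve the Convex Relaxation

**Theorem 1 (Convexification).** *Assume (3) and*
$$\kappa\ge(1+\tau)\max(\sigma,\mathcal B).\tag{6}$$
*Then w.h.p. every local minimizer $L$ of $F$ on $G(D,d)$ satisfies*
$$R_\kappa(\Pi_L)\le\Big(1+\sqrt{D/N}+o(1)\Big)R_\kappa^*+o(\kappa d).\tag{7}$$

The first part of (6) says that $N\ge(1+\tau)^2D$. We call the second part the rank condition. By Section 3.1, it holds if $d\ge\dim E$ or if $d+1\ge(1+\tau)R_\kappa^*/\kappa$. In particular, fix $\mathcal X$, $E$, $d$ and $\kappa>\mathcal B$, and let $\alpha\to\infty$. Then the shadows of all local minimizers converge to the solution set of (1).

**Proof of Theorem 1.** We use two lemmas. The first removes the nonsmoothness.

**Lemma 2.** *Every local minimizer $L$ of $F$ is a limit, as $\epsilon\to0$, of $\epsilon$-fixed subspaces $L_\epsilon$.*

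*Proof.* The function $L'\mapsto F(L')-\frac1{2D}\operatorname{tr}(P_LP_{L'})$ has a strict local minimum at $L$. Replace $F$ by $F_\epsilon$ and minimize over a small closed ball around $L$. By uniform convergence the minimizers $L_\epsilon$ tend to $L$, so they are eventually interior. By (2), $L_\epsilon$ is then a local maximizer of
$$L'\mapsto\operatorname{tr}\big[(T_\epsilon(L_\epsilon)+P_L/D)P_{L'}\big].$$
A local maximizer of such a function is an invariant subspace of the matrix. It is a top subspace, since otherwise we could rotate one of its eigenvectors toward an eigenvector with a larger eigenvalue. ∎

The second lemma describes one reweighting step and is proved in Appendix A. Put $s=\alpha^{-1/2}$, so that $s=1/\kappa$ when $\sigma=1$. For $m\ge0$ let
$$\phi(m)=\frac1{\max(1,m-s)},\qquad \psi(m)=m\,\phi(m).$$
Checking the cases $m\le1+s$ and $m>1+s$ gives
$$\min(m,1)\le\psi(m)\le1+s,\qquad m\phi(m)^2+1-\phi(m)\le(1+s)\min(m,1).\tag{8}$$

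**Lemma 3.** *Assume (3) and $\sigma=1$, and fix $c>0$. For a subspace $L$, let*
$$M=s\sum_{x\in\mathcal X}w_x(L)\,xx^T,\qquad m_i=s\,w_{y_i}(L).$$
*W.h.p. the following hold uniformly over all $\mathcal X\subset E$, $\epsilon\le1/2$, $L\in G(D,d)$ and successors $L'$ of $L$.*

*(i) For all $i$, $\|y_i\|=1+o(1)$ and $\|Q_{L'}y_i\|\ge(1-o(1))\,\phi(m_i)$.*

*(ii) For all $u\in E$, $\|Q_{L'}u\|\ge(1-o(1))\|\phi(M)u\|$.*

*(iii) If $\lambda_{d+1}(M)$ and all $m_i$ are at most $1+s-c$, then $\|Q_{L'}u\|\le(1+o(1))\|\phi(M)u\|$ for all $u\in E$.*

Let $L$ be $\epsilon$-fixed. We first verify the hypothesis of (iii). Since $w_{y_i}\|Q_Ly_i\|\le1$, part (i) gives
$$\psi(m_i)\le(1+o(1))s.$$
Next, $Q_LM=s\sum_{\mathcal X}(w_xQ_Lx)x^T$, and each vector $w_xQ_Lx$ has norm at most one. Applying (ii) to the vectors $u=Mv$ therefore gives
$$\sigma_{d+1}(\psi(M))\le(1+o(1))\,\sigma_{d+1}(Q_LM)\le(1+o(1))s\mathcal B.$$
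By (6), both bounds are eventually at most $q:=1/(1+\tau/2)<1$. By (8), it follows that $m_i\le q$ and $\lambda_{d+1}(M)\le q$. So (iii) applies, and for some $\delta=o(1)$,
$$(1-\delta)\|\phi(M)u\|\le\|Q_Lu\|\le(1+\delta)\|\phi(M)u\|,\qquad u\in E.\tag{9}$$

The vectors $\xi_x=(1-\delta)w_x\phi(M)x$ have norm at most one by (9), and $\sum\xi_xx^T=(1-\delta)\kappa\,\psi(M)$. Thus (4) and (8) give
$$R_\kappa^*\ge(1-\delta)\,\kappa\operatorname{tr}\min(M,1).\tag{10}$$

We now bound the two terms of $R_\kappa(\Pi_L)$. From $\|Q_Lx\|\le w_x\|Q_Lx\|^2+\epsilon$ and (9),
$$\sum_{\mathcal X}\|Q_Lx\|\le(1+\delta)^2\kappa\operatorname{tr}\big[M\phi(M)^2\big]+|\mathcal X|\epsilon.$$
The lower bound in (9) says that $(I-\Pi_L)^2\succeq(1-\delta)^2\phi(M)^2$. The square root is operator monotone, so $\Pi_L\preceq I-\phi(M)+\delta I$. Taking the trace over the range of $\Pi_L$, which has dimension at most $d$, gives
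$$\operatorname{tr}\Pi_L\le\operatorname{tr}(I-\phi(M))+\delta d.$$
Adding these bounds and using (8) and (10), we obtain
$$R_\kappa(\Pi_L)\le\frac{(1+\delta)^2}{1-\delta}(1+s)R_\kappa^*+\delta\kappa d+|\mathcal X|\epsilon.\tag{11}$$
Finally, let $\epsilon\to0$ with $D$ fixed. Lemma 2 and the continuity of $L\mapsto\Pi_L$ give (7). ∎

### 3.3 Global Stability in the Noiseless Case

For noiseless data the conclusion becomes exact.

**Theorem 4 (Global Stability of $L_*$).** *Assume (3). Suppose that $\mathcal X$ is a noiseless inlier-outlier dataset with*
$$\kappa\ge(1+\tau)\max(\sigma,\mathcal B_*),\qquad \mathcal S_0-\tfrac12\mathcal B_*\ge(1+\tau)(\kappa+\sigma).\tag{12}$$
*Then w.h.p. $L_*$ is the only local minimizer of $F$ on $G(D,d)$.*

**Proof.** Let $L$ be $\epsilon$-fixed, and now put $\xi_x=w_xQ_Lx$. Since $\mathcal B\le\mathcal B_*$, the estimate (9) holds. Together with (8), it shows that $\sum_{\mathcal X}\xi_xx^T=\kappa Q_LM$ has norm at most $(1+\tau/2)(\kappa+1)$.

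Let $t$ be the nuclear norm of $Q_LP_*$. This is the sum of the sines of the principal angles between $L$ and $L_*$. Then
$$\sum_{\mathcal X}\xi_x^TQ_LP_*x\le(1+\tau/2)(\kappa+1)\,t.\tag{13}$$
Writing $P_*x=x-Q_*x$, we see that each term on the left is at least
$$\|Q_Lx\|-\|Q_LQ_*x\|-\epsilon.$$

For the inliers $Q_*x=0$. By (5) with $A=(P_*Q_LP_*)^{1/2}$, their distances $\|Q_Lx\|$ sum to at least $\mathcal Pt$.

For an outlier, let $u=Q_*x/\|Q_*x\|$ and $a=\|Q_Lu\|$. We have $\|Q_Lx\|\ge u^TQ_Lx=u^TQ_LP_*x+a^2\|Q_*x\|$ and $a-a^2\le(1-a^2)/2$. Hence
$$\|Q_Lx\|-\|Q_LQ_*x\|\ge u^TQ_LP_*x-\tfrac12\|Q_*x\|\,\|P_Lu\|^2.$$
The first terms on the right sum to at least $-\mathcal At$. The second terms sum to $-\frac12\operatorname{tr}(HP_L)$, where
$$H=\sum_{\mathcal X_{\rm out}}\frac{Q_*xx^TQ_*}{\|Q_*x\|}\preceq\mathcal B_*Q_*.$$
Also $\operatorname{tr}(Q_*P_L)\le t$. So the left side of (13) is at least $(\mathcal S_0-\mathcal B_*/2)t-|\mathcal X|\epsilon$, and (12) gives
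$$t\le\frac{2|\mathcal X|\epsilon}{\tau(\kappa+\sigma)}.\tag{14}$$
By Lemma 2, every local minimizer equals $L_*$. A minimizer exists by compactness. ∎

The assumption $\dim E=o(D)$ is no restriction when we supply the hay ourselves.

**Corollary 5 (Tempering by Synthetic Outliers).** *For each $\eta\in(0,1)$ there are integers $C$ and $\alpha$ with the following property. Let $\mathcal X\subset\mathbb R^r$ be any noiseless inlier-outlier dataset with $\mathcal S_0>(\frac32+\eta)\mathcal B_*$. Pad its points with zeros to dimension $D=Cr$, and add $\alpha D$ points of hay at a suitable scale $\sigma$. Then, with probability at least $0.99$, $L_*$ is the only local minimizer of $F$ on $G(D,d)$.*

**Proof.** Choose $\tau$ with $(1+\tau)^3=1+\eta$, and choose $\alpha$ with $\sqrt\alpha\ge\max(1/\tau,1+\tau)$. Set $\kappa=(\mathcal S_0-\mathcal B_*/2)/(1+\tau)^2$ and $\sigma=\kappa/\sqrt\alpha$. Then (12) holds. If the conclusion failed for every $C$, the counterexamples would form a sequence satisfying (3), contrary to Theorem 4. ∎

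The example in Section 1 shows that no bound on $\mathcal B_*/\mathcal S_0$ suffices without the hay. When $|\mathcal X|\ge r$, a gradient of the enlarged energy still costs $O(|\mathcal X|rd)$ operations.

## 4. Reweighted Least Squares and its Guarantees

The proofs above apply to all $\epsilon$-fixed subspaces. They therefore give guarantees for FMS with no condition on the initialization.

**Theorem 6.** *W.h.p. the following hold for the FMS iterates on $\mathcal X\cup\mathcal Y$, for every $L_0$ and every $\epsilon\le\sigma/2$.*

*(a) Under the hypotheses of Theorem 1, every limit point satisfies (11). Under those of Theorem 4, every limit point satisfies (14).*

*(b) Suppose that the hypotheses of Theorem 4 hold and $\mathcal X_{\rm out}=\emptyset$. Let $q=1/(1+\tau/2)$. Then, for all $k\ge\log(\sigma/\epsilon)/\log(1/q)$,*
$$F(L_{k+1};\mathcal X)\le q\,\big(F(L_k;\mathcal X)+|\mathcal X|\epsilon\big).$$

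**Proof.** (a) The function $g(L)=\sum_{j\le d}\lambda_j(T_\epsilon(L))-\operatorname{tr}[T_\epsilon(L)P_L]$ is continuous and nonnegative. By (2), $\sum_kg(L_k)<\infty$. So $g$ vanishes at each limit point, which is therefore $\epsilon$-fixed.

(b) By Lemma 3(i) and $s\le1/(1+\tau)$,
$$w_{y_i}(L_{k+1})\le\max\big(1+o(1),\ q\,w_{y_i}(L_k)\big).$$
The initial weights are at most $1/\epsilon$, so $m_i\le q$ for the stated values of $k$. The matrix $M$ formed at $L_k$ has rank at most $d$. Lemma 3(iii), (8) and (12) then give $\kappa\|Q_{L_{k+1}}M\|\le q\mathcal P$.

Let $A=(P_*Q_{L_{k+1}}P_*)^{1/2}$. By (5),
$$\sum_{\mathcal X}w_x\|Ax\|^2\le\kappa\|AM\|\operatorname{tr}A\le q\mathcal P\operatorname{tr}A\le qF(L_{k+1};\mathcal X).$$
By the Cauchy–Schwarz inequality, $F(L_{k+1};\mathcal X)^2$ is at most this sum times $\sum_{\mathcal X}w_x^{-1}$. The last factor is at most $F(L_k;\mathcal X)+|\mathcal X|\epsilon$. ∎

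## 5. Sharp Thresholds for Specific Models

### 5.1 Where Spurious Minimizers Appear

Suppose that the hay points are the only outliers, so $\mathcal X=\mathcal X_{\rm in}$ and $E=L_*$. Up to the margin $\tau$, condition (12) then reads
$$N>D\qquad\text{and}\qquad\mathcal P>\kappa+\sigma.$$
Each inequality excludes a different kind of local minimizer. Let $\overline{\mathcal P}=\lambda_1\big(\sum_{\mathcal X}xx^T/\|x\|\big)$. The next theorem is proved in Appendix B.

**Theorem 7.** *Assume (3) and $\mathcal X\subset L_*=E$. Each of the following holds w.h.p.*

*(a) If $\sqrt\alpha\le1-\tau$, then every set $J$ of $d$ hay points with $\overline{\mathcal P}\,\|P_*Y_J\|\le\tau\sigma^2/2$ spans a strict local minimizer. All $\binom Nd$ sets qualify if $\overline{\mathcal P}/\sigma=o\big(\sqrt{D/(d\log(eD/d))}\big)$.*

*(b) If $\overline{\mathcal P}\le(1-\tau)(\kappa+\sigma)$, then $F$ has a local minimizer other than $L_*$.*

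*(c) Let $d=1$ and $\sqrt\alpha\le1-\tau$. If $\mathcal P/(\sigma D^{3/2})\to0$, then $F$ has a local minimizer other than $L_*$. If $\mathcal P/(\sigma D^{3/2})\to\infty$, then it has none.*

*The minimizers $L$ in (a) and (b) satisfy $\|P_LP_*\|=o(1)$.*

For $d=1$, $\sigma=1$ and unit-length inliers, $\mathcal P$ is the number of inliers. Part (c) and Theorem 4 then give the example in the abstract.

### 5.2 Sharpness of Theorem 1

Let $\mathcal X$ consist of $d$ orthogonal vectors of length $p$. Then $\mathcal B=0$, $\overline{\mathcal P}=p$ and $R^*_\kappa\le\kappa d$. The minimizers in Theorem 7(a) and (b) have $R_\kappa(\Pi_L)\ge(1-o(1))pd$.

Taking $p=(1-\tau)(\kappa+\sigma)$ with $\tau$ small shows that the factor $1+\sqrt{D/N}$ in (7) cannot be lowered. When $\sqrt\alpha\le1-\tau$, letting $p/\sigma\to\infty$ slowly shows that no finite factor is valid.

The rank condition is also sharp. Let $d=1$ and $\mathcal X=\{x,z\}$, where $x\perp z$ and $\|x\|\ge\|z\|=(1+\tau)\kappa$. Then $\mathcal B=(1+\tau)\kappa$. Appendix B shows that the line through $z$ is w.h.p. a local minimizer. Its shadow has cost $\|x\|+\kappa$, which can be arbitrarily large, while $R^*_\kappa\le2\kappa$.

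### 5.3 The Haystack Model

In the Haystack Model there are $N_{\rm in}$ i.i.d. $\mathcal N(0,\sigma_{\rm in}^2P_*/d)$ inliers, independent of the hay, and $\mathrm{SNR}=N_{\rm in}/N$. Let $c_d=\mathbb E\|g\|/\sqrt d$ for a standard Gaussian $g\in\mathbb R^d$, and put
$$\mathrm{SNR}_*=\frac{\sigma}{\sigma_{\rm in}}\,\frac d{c_d}\Big(\frac1N+\frac1{\sqrt{ND}}\Big).$$

**Corollary 8.** *Assume (3), $N\ge(1+\tau)D$ and $N_{\rm in}/d\to\infty$. If $\mathrm{SNR}\ge(1+\tau)\mathrm{SNR}_*$, then w.h.p. $L_*$ is the only local minimizer. If $\mathrm{SNR}\le(1-\tau)\mathrm{SNR}_*$, then w.h.p. there is another one.*

**Proof.** For a unit vector $v\in L_*$ and an inlier $x$, write $(v^Tx)^2/\|x\|=(v^Tx)(v^Tx/\|x\|)$. This product of sub-Gaussian variables has sub-exponential norm $O(\sigma_{\rm in}/d)$ and mean $c_d\sigma_{\rm in}/d$. Bernstein's inequality on a net shows that $\mathcal P$ and $\overline{\mathcal P}$ both equal $(1+o(1))c_d\sigma_{\rm in}N_{\rm in}/d$ w.h.p. Now apply Theorems 4 and 7(b) with a smaller margin. ∎

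For comparison, take $\sigma=\sigma_{\rm in}$ and $N$ proportional to $D$. The guarantee of Maunu et al. (2019) requires an SNR of order $d/\sqrt D$ and covers a ball around $L_*$. For $N\ge(1+\tau)D$, Corollary 8 covers the whole Grassmannian once $\mathrm{SNR}\gg d/D$.

## 6. Conclusion

Isotropic outliers act on the least absolute deviations energy as a trace penalty. Once they outnumber the dimension, and the rank condition holds, every local minimizer approximately solves the convex relaxation. Under a stability condition at $L_*$, only one local minimizer remains.

Several questions are left open. Our error terms are not quantified, so we do not know how much padding is needed in practice. The scale $\sigma$ in Corollary 5 is a tuning parameter. We exclude spurious local minimizers but not saddle points, so we make no claim about global convergence of geodesic gradient descent. Finally, (3) excludes $d$ proportional to $D$, and $N$ of order $D^3$ or larger.

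## Appendix A. Proof of Lemma 3

Besides Bernstein's inequality and concentration of Lipschitz functions in Gauss space and on the sphere, we use two standard facts.

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- The unit sphere in dimension $j$ has a net of at most $9^j$ points on which $|v^TAv|$ reaches $\|A\|/2$, for every symmetric $A$ (Vershynin, 2012).

Lemma 3 says that certain worst-case errors tend to zero in probability. We may therefore pass to a subsequence on which $\alpha^{-1/2}$ converges. In this appendix $s\in[0,\infty)$ denotes the limit, which changes $\phi$ by a uniform factor $1+o(1)$. We keep the factor $\alpha^{-1/2}$ in $M$ and $m_i$. The estimates below hold along every sequence of choices of the remaining variables, and hence uniformly.

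### A.1 Spikes of Arbitrary Size

For $m\ge0$ and $t=m-s$, define a probability measure on $\mathbb R$ by
$$d\nu_m(x)=\frac{\sqrt{(4-x^2)_+}}{2\pi(1+t^2-tx)}\,dx+\mathbf 1_{|t|>1}\,(1-t^{-2})\,\delta_{t+1/t}.$$
This is the spectral measure of the semicircle law with a spike $t$. Let $\zeta=\zeta(z)$ solve $z=\zeta+1/\zeta$ with $|\zeta|>1$. Stieltjes inversion confirms that
$$\int\frac{d\nu_m(x)}{z-x}=\frac1{\zeta+s-m}.$$
We need two properties, the second uniformly in $m\ge0$:
$$\nu_m((-\infty,2])=\phi(m)^2,\qquad (1+m)^2\nu_m([2-2\delta,2+2\delta])=O(\sqrt\delta).\tag{15}$$
The first is immediate. For the second, $1+t^2-tx\ge(1+t^2)(4-x^2)/8$ on $[-2,2]$. So $(1+m)^2$ times the density is $O((4-x^2)^{-1/2})$. The atom lies in the interval only if $t=1+O(\sqrt\delta)$, and then its mass is $O(\sqrt\delta)$.

Consider a sequence of pairs $(W,E')$, where $W$ is symmetric and $E'$ is a subspace. Call it *regular* if $\|W\|=O(1)$, both $\lambda_1(W)$ and $\lambda_d(W)$ tend to $2$, and
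$$\Big\|P_{E'}\,p(W)P_{E'}-\Big(\int p\,d\nu_0\Big)P_{E'}\Big\|\to0\quad\text{for every polynomial }p.\tag{16}$$
Regularity is preserved by perturbations of $W$ of norm $o(1)$. By polynomial approximation, (16) extends to continuous $p$.

**Lemma 9.** *Let $(W,E')$ be regular, let $M'\succeq0$ have range in $E'$, and let $L'$ be a top subspace of $T=W+M'$. Then $\|Q_{L'}u\|\ge(1-o(1))\|\phi(M')u\|$ for all $u\in E'$. If $\lambda_{d+1}(M')\le1+s$, then also $\|Q_{L'}u\|\le(1+o(1))\|\phi(M')u\|$.*

**Proof.** Let $U$ be an orthonormal basis of $E'$, and identify $M'$ with $U^TM'U$. For a function $f$, set
$$\Theta(f)=(I+M')\,U^Tf(T)U\,(I+M').$$
Let $\Psi(f)$ be the function $m\mapsto(1+m)^2\int f\,d\nu_m$ applied to $M'$. Both maps are linear and order-preserving in $f$. We first show that
$$\|\Theta(f)-\Psi(f)\|\to0\quad\text{for continuous }f\text{ of compact support.}\tag{17}$$

Fix a nonreal $z$, and put
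$$G(z)=U^T(z-W)^{-1}U,\qquad H(z)=U^T(z-T)^{-1}U,\qquad H_0(z)=(\zeta+s-M')^{-1}.$$
The resolvent identity gives $H=(G^{-1}-M')^{-1}$. By (16), $\Gamma=(\zeta+s)I-G^{-1}$ has norm $o(1)$. Moreover,
$$H-H_0=H_0\Gamma H=H\Gamma H_0.$$
We have $\|H\|\le1/|\operatorname{Im}z|$. Since $\zeta$ is not real, $(I+M')H_0$ is bounded independently of $M'$. Hence $(I+M')H$ and $H(I+M')$ both equal $(I+M')H_0+o(1)$.

For $f_z(x)=(z-x)^{-1}-(\mathrm i-x)^{-1}$ we have
$$U^Tf_z(T)U=H(z)\big(G(\mathrm i)^{-1}-G(z)^{-1}\big)H(\mathrm i).$$
It follows that
$$\Theta(f_z)=(I+M')^2\big(H_0(z)-H_0(\mathrm i)\big)+o(1)=\Psi(f_z)+o(1).$$

Let $h(x)=1/(1+x^2)$. Then $f_z=(\mathrm i-z)\big(1-\frac{z+\mathrm i}{z-x}\big)h$. So the span of the $f_z$ contains $h$, and it contains $h/(z-x)$ for all nonreal $z\ne\pm\mathrm i$. These functions $1/(z-x)$ span a dense subspace of $C_0(\mathbb R)$. Thus any real $f$ as in (17) is pointwise within $\delta h$ of a real function in the span, for any $\delta>0$. Since $\Theta(h)$ and $\Psi(h)$ are bounded and both maps preserve order, (17) follows.

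The spectra of $T$ and the supports of all $\nu_m$ lie in a fixed half-line $[-C,\infty)$. Take a continuous $f$ of compact support, with $0\le f\le1$, that equals $1$ on $[-C,2-2\delta]$ and $0$ on $[2-\delta,\infty)$. Since $\lambda_d(T)\ge\lambda_d(W)\to2$, eventually $Q_{L'}\succeq f(T)$. Put $\chi(m)=(1+m)\phi(m)$. Using (15) and (17), and then letting $\delta\to0$, we get
$$(I+M')\,U^TQ_{L'}U\,(I+M')\succeq\chi(M')^2-o(1)I\succeq(1-o(1))\,\chi(M')^2.$$
The last step uses $\chi\ge1$. Cancelling the factors $I+M'$ gives the lower bound.

Now suppose that $\lambda_{d+1}(M')\le1+s$. By Weyl's inequality, $\lambda_{d+1}(T)\le\lambda_1(W+(1+s)P_{E'})$. At $z=2+\delta$ we eventually have $z-W\succ0$, and $\|G(z)\|\to1/(\zeta+s)<1/(1+s)$. Therefore $z-W-(1+s)P_{E'}\succ0$, and so $\lambda_{d+1}(T)<2+\delta$. Hence $Q_{L'}\preceq f(T)$ for a cutoff $f$ that equals $1$ on $[-C,2+\delta]$ and $0$ on $[2+2\delta,\infty)$. The same argument gives the upper bound. ∎

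The next lemma separates nearly orthogonal spikes, however large they are.

**Lemma 10.** *Let $\|P_{E_1}P_{E_2}\|=o(1)$, and let $M'=M_1+M_2$, where $M_j\succeq0$ has range in $E_j$. Then $\|\phi(M')u\|=(1+o(1))\|\phi(M_1)u\|$ for all $u\in E_1$.*

**Proof.** Put $K'=(I+M')^{-1}$, $K_1=(I+M_1)^{-1}$ and $v=K_1u\in E_1$. By near orthogonality, there is $v^*\in E_1+E_2$ with $P_{E_1}v^*=v$, $P_{E_2}v^*=0$ and $\|v^*-v\|=o(\|v\|)$. Then $(I+M')v^*=u+(v^*-v)$, and so
$$\|K'u-K_1u\|=o(\|K_1u\|).$$
Both $K'$ and $K_1$ are contractions, and $K_1$ preserves $E_1$. Hence $\|(p(K')-p(K_1))P_{E_1}\|\to0$ for polynomials $p$, and then for all continuous $p$ on $[0,1]$. Since $\chi(m)$ extends to a continuous function of $1/(1+m)\in[0,1]$,
$$\phi(M')u=\chi(M')K'u=\chi(M_1)K_1u+o(\|K_1u\|).$$
The first term on the right is $\phi(M_1)u$, and its norm is at least $\|K_1u\|$. ∎

### A.2 Properties of the Hay

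Let $\ell=\log(e+\alpha)$ and $n=\lfloor D/\ell\rfloor$. There are $e^{O(D)}$ index sets of size at most $n$. The singular value bound therefore gives an absolute constant $C_0$ such that, w.h.p.,
$$\|Y\|\le1+\sqrt\alpha+o(1),\qquad \|Y_J\|^2\le C_0\quad\text{for all }|J|\le n.\tag{18}$$

Put $\eta=\sqrt{d\ell/D}$ and $k=\lceil C_0d/\eta\rceil$. By (3), $\eta\to0$ and $d<k=o(n)$. Since $k\log(eN/k)=O(k\ell)+k\log(n/k)=o(D)$, there are only $e^{o(D)}$ sets of size at most $k$. Let $U_E$ be an orthonormal basis of $E$. Applying the singular value bound to $Y_J$ and $U_E^TY_J$ shows that, w.h.p.,
$$\big\|[U_E,Y_J]^T[U_E,Y_J]-I\big\|=o(1)\quad\text{for all }|J|\le k.\tag{19}$$

In particular, $\|y_i\|=1+o(1)$ for all $i$. The lengths $\|y_i\|$ are independent of the directions $y_i/\|y_i\|$. Conditioning on the lengths and applying Bernstein's inequality on a net, we find a scalar $c_0$ such that, w.h.p.,
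$$\Big\|\sum_i(\|y_i\|^{-1}-1)y_iy_i^T-c_0I\Big\|\le C(1+\sqrt\alpha)\max_i\big|\|y_i\|-\|y_i\|^2\big|=o(\sqrt\alpha).\tag{20}$$

Finally, define
$$W_J=\alpha^{-1/2}\Big(\sum_{i\notin J}y_iy_i^T-(1+\alpha)I\Big),\qquad E_J=E+\operatorname{span}(Y_J).$$

**Lemma 11.** *W.h.p. the pairs $(W_J,E_J)$ are regular, uniformly over $|J|\le k$.*

**Proof.** The empirical spectral distribution of $W_\emptyset$ converges weakly in probability to $\nu_0$. This is the theorem of Marchenko and Pastur (1967) when $s>0$, and of Bai and Yin (1988) when $s=0$. The singular value bound gives $\|W_\emptyset\|=O(1)$ and $\lambda_1(W_\emptyset)\le2+o(1)$.

The difference $W_\emptyset-W_J$ is positive semidefinite, has rank at most $k=o(D)$, and is bounded by (18). So the same three properties hold for all $W_J$. Also $\lambda_d(W_J)\ge\lambda_{d+k}(W_\emptyset)\to2$.

It remains to prove (16). For fixed $J$, the matrix $W_J$ is orthogonally invariant and independent of $E_J$. Condition on $E_J$ and on the eigenvalues of $W_J$, assumed bounded. For a unit vector $v\in E_J$, the quantity $v^Tp(W_J)v$ is a Lipschitz function of a uniform point on the sphere. It is within $\delta$ of $D^{-1}\operatorname{tr}p(W_J)$ except with probability $2e^{-cD}$, where $c>0$ depends on $p$ and $\delta$. A union bound over nets of size $9^{\dim E_J}=e^{o(D)}$ and over the $e^{o(D)}$ sets $J$ proves (16) for each $p$. A diagonal argument over the monomials gives one event for all $p$. ∎

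### A.3 Completion of the Proof

Work on the events of Section A.2. Given $L$, let $t_i=\|P_Ly_i\|^2$. Fewer than $k$ indices have $t_i>\eta$, because $k$ such indices would give $k\eta<\|P_LY_J\|_F^2\le C_0d$. Let $J$ consist of these indices and one more prescribed index.

For $i\notin J$ and large $D$ we have $0\le w_{y_i}-\|y_i\|^{-1}\le t_i$. Let $v$ be a unit vector. By (18), fewer than $n$ indices have $(v^Ty_i)^2>C_0/n$, and these squares sum to at most $C_0$. Therefore
$$\sum_{i\notin J}t_i(v^Ty_i)^2\le C_0\eta+\frac{C_0}n\,d\,\|Y\|^2=o(1)+O\Big(\frac{d\ell\alpha}D\Big)=o(\sqrt\alpha),$$
where the last step uses (3). The terms of (20) with $i\in J$ contribute $o(1)$, by (18). So for any $\|\Delta\|\le1/D$,
$$T_\epsilon(L)+\Delta=(c_0+1+\alpha)I+\sqrt\alpha\,(W+M'),\qquad M'=M+\sum_{i\in J}m_iy_iy_i^T,$$
with $\|W-W_J\|=o(1)$.

The pair $(W,E_J)$ is regular by Lemma 11, so Lemma 9 applies to $L'$. By (19), we may also apply Lemma 10. Taking $E_1$ to be the line through the prescribed hay point gives (i), since $\phi((1+o(1))m)=(1+o(1))\phi(m)$. Taking $E_1=E$ gives (ii). Under the hypothesis of (iii), (19) gives
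$$\lambda_{d+1}(M')\le(1+s-c+o(1))\,\|P_E+Y_JY_J^T\|\le1+s$$
for large $D$. The upper bound of Lemma 9, together with Lemma 10, then proves (iii). ∎

## Appendix B. Proof of Theorem 7

### B.1 Subspaces Spanned by Data Points

Suppose that $L$ contains exactly $d$ points $z_1,\dots,z_d$ of $\mathcal X\cup\mathcal Y$, and that they form a basis of $L$. Let $z_1^*,\dots,z_d^*\in L$ be the dual basis. Subspaces near $L$ are graphs $L_B$ of linear maps $B:L\to L^\perp$. Expanding each distance and using $P_Lx=\sum_j(x^Tz_j^*)z_j$, we get
$$F(L_B)-F(L)=\sum_{j=1}^d\big(\|Bz_j\|-f_j^TBz_j\big)+O(\|B\|^2),\qquad f_j=\sum_{x\notin L}\frac{Q_Lx}{\|Q_Lx\|}\,x^Tz_j^*.$$
Thus $L$ is a strict local minimizer if $\|f_j\|<1$ for all $j$.

We next bound the part of $f_j$ that comes from the hay. Suppose that $L$ and $v\in L$ are independent of $(y_i)_{i\notin J}$. For fixed $\delta>0$, except with probability $e^{-cD}$,
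$$\Big\|\sum_{i\notin J}\frac{Q_Ly_i}{\|Q_Ly_i\|}\,y_i^Tv\Big\|\le(1+\delta)\sqrt\alpha\,\|v\|.\tag{21}$$
To see this, write the sum as $Zg\,\|v\|/\sqrt D$. Here $Z$ has the unit columns $Q_Ly_i/\|Q_Ly_i\|$, and $g$ is standard Gaussian and independent of $Z$. We have $\|Z\|_F\le\sqrt N$. Except with probability $e^{-cD}$, all $\|Q_Ly_i\|\ge1/2$ and $\|Z\|\le2\|Y\|=O(\sqrt\alpha)$. Gaussian concentration of $\|Zg\|$ now gives (21).

In the last example of Section 5.2, the point $x$ contributes nothing to $f_1$. So (21) gives $\|f_1\|\le(1+\delta)/(1+\tau)<1$ for $\delta<\tau$, as claimed there.

### B.2 Proof of Part (a)

Let $L=\operatorname{span}(Y_J)$ with $|J|=d$. By (19), $\|P_LP_*\|=o(1)$ and no other data point lies in $L$. The dual vectors $z_j^*$ are the columns of $Y_J(Y_J^TY_J)^{-1}$, and they have norm $1+o(1)$.

Apply (21) to all $d\binom Nd=e^{o(D)}$ pairs $(J,j)$. The hay then contributes at most $1-3\tau/4$ to each $\|f_j\|$. The inliers contribute
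$$\Big\|Q_L\Big(\sum_{\mathcal X}\frac{xx^T}{\|Q_Lx\|}\Big)P_*z_j^*\Big\|\le(1+o(1))\,\overline{\mathcal P}\,\|P_*Y_J\|\le(1+o(1))\frac\tau2.$$
Hence $\|f_j\|<1$. The last claim of (a) follows because the singular value bound and a union bound give $\max_J\|P_*Y_J\|=O\big(\sqrt{d\log(eD/d)/D}\big)$ w.h.p.

### B.3 Proof of Part (b)

For a small fixed $\gamma>0$, consider the compact set
$$\mathcal K=\{L:\ \|P_LP_*\|\le\gamma\ \text{ and }\ \|P_Ly_i\|\le\gamma\text{ for all }i\}.$$
It is nonempty w.h.p., since a fixed $d$-subspace of $L_*^\perp$ belongs to it w.h.p. Choose $\epsilon$ so small that $F=F_\epsilon$ on $\mathcal K$.

For $L\in\mathcal K$ we have
$$\|M\|\le\frac{(1-\tau)(1+s)}{\sqrt{1-\gamma^2}},\qquad m_i\le\frac{(1+o(1))\,s}{\sqrt{1-\gamma^2}}.$$
Both are at most $1+s$ if $\gamma$ is small, so $\phi(M)=I$ and $\phi(m_i)=1$. By Lemma 3(i) and (ii), any top subspace $L'$ of $T_\epsilon(L)$ has $\|P_{L'}P_*\|=o(1)$ and $\max_i\|P_{L'}y_i\|=o(1)$. In particular, $L'$ is interior to $\mathcal K$.

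Now let $L$ minimize $F$ over $\mathcal K$. By (2), $F(L')\le F(L)$. So $L'$ is an interior minimizer over $\mathcal K$, and hence a local minimizer of $F$.

### B.4 Proof of Part (c)

Let the unit vector $e$ span $L_*$. For $d=1$ we have $\overline{\mathcal P}=\mathcal P$. Each hay point satisfies $|e^Ty_i|\le\tau/(2\mathcal P)$ with probability of order $\min(1,\sqrt D/\mathcal P)$. If $\mathcal P=o(D^{3/2})$, then w.h.p. some point does, and (a) applies.

Now let $\mathcal P/D^{3/2}\to\infty$, and suppose that $L\ne L_*$ is a local minimizer. By Lemma 2 there is an $\epsilon$-fixed line near $L$, spanned by a unit vector $v$ at angle $\theta\in(0,\pi/2]$ to $e$. For small $\epsilon$, its matrix $T_\epsilon$ is
$$\frac{\mathcal P}{\sin\theta}\,ee^T+T_{\mathcal Y},\qquad T_{\mathcal Y}=\sum_iw_{y_i}y_iy_i^T.$$

By (19), at most one hay point has $(v^Ty_i)^2>2/3$. That point contributes at most $2$ to the norm of $(I-vv^T)T_{\mathcal Y}v$. All other hay points have weights at most $2$, so together they contribute at most $2\|Y\|^2=O(1)$. Since $v$ is an eigenvector of $T_\epsilon+\Delta$, we conclude that $\mathcal P\cos\theta=O(1)$.

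Since $v$ is a top eigenvector, comparing it with $e$ gives
$$\mathcal P\le\frac{\mathcal P\cos^2\theta}{\sin\theta}+\|Y\|^2\max_iw_{y_i}+\frac2D.$$
So some weight $w_{y_i}$ is at least a constant times $\mathcal P$. That point is within $O(1/\mathcal P)$ of the line through $v$, and hence $|e^Ty_i|=O(1/\mathcal P)$. The probability that any hay point satisfies this bound is $O(N\sqrt D/\mathcal P)\to0$. ∎

## References

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Annals of Probability*, 16:863–875, 1988.

J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33:1643–1697, 2005.

R. Beinert and G. Steidl. Robust PCA via regularized REAPER with a matrix-free proximal algorithm. *Journal of Mathematical Imaging and Vision*, 63:626–649, 2021.

D. Belius and L. Fröber. Fluctuations of the ground state of the spiked spherical Sherrington–Kirkpatrick model. arXiv:2307.14836, 2023.

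F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227:494–521, 2011.

S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95:329–357, 2003.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20:2327–2351, 2010.

G. Lerman, K. Li, T. Maunu and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

G. Lerman and T. Maunu. Fast, robust and non-convex subspace recovery. *Information and Inference*, 7:277–336, 2018.

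G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15:363–410, 2015.

G. Lerman and T. Zhang. $l_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40:329–385, 2014.

G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1:457–483, 1967.

T. Maunu, T. Zhang and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research*, 20, 2019. arXiv:1706.03896.

S. Neumayer, M. Nimmer, S. Setzer and G. Steidl. On the robust PCA and Weiszfeld's algorithm. arXiv:1902.04292, 2019.

N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731, 2019.

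Y. Shmalo. Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594, 2026.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pages 210–268. Cambridge University Press, 2012.

P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *Journal of Machine Learning Research*, 15:749–808, 2014.

Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal and M. C. Tsakiris. Dual principal component pursuit: probability analysis and efficient algorithms. arXiv:1812.09924, 2018.
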